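# A Short Proof of the Transferability of Graph Filters and Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be trained on one graph and run on another. Ruiz, Chamon and Ribeiro bound the resulting error by comparing each graph with a graphon. They prove their main theorem, on the transferability of a single filter, by splitting the filter into two frequency bands and applying perturbation theorems for eigenvalues and eigenvectors. We prove it in a few lines from Parseval's identity and the Cauchy–Schwarz inequality. The hypotheses are the same and the bound is smaller: it has no eigenvalue margin, no band cardinality and no non-transferable energy. A short induction extends the result to GNNs. Here one term of the published bound needs a correction, as we show by example. The same computation also gives transferability in expectation on stochastic graphs, without matrix concentration inequalities.

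## I. Introduction

Graph neural networks (GNNs) alternate graph filters with pointwise nonlinearities. A filter is specified by a scalar function $h$, its frequency response, so one set of parameters defines a GNN on every graph. It is therefore natural to train on a small graph and deploy on a large one. This works if the outputs on the two graphs are close, a property called *transferability*.

Ruiz, Chamon and Ribeiro [1] quantify transferability for graphs sampled from a graphon $\mathbf W$. Let $X$ and $Y$ be the input and output of a filter on the graphon. Let $\mathbf W_n$, $X_n$ and $Y_n$ be the step functions representing an $n$-node graph, its input and its output. Their main theorem [1, Thm. 1] is the bound

$$
\|Y_n-Y\|\le\Big(A_h+\frac{\pi B^c_{\mathbf W_n}}{\delta^c_{\mathbf W\mathbf W_n}}\Big)\|\mathbf W-\mathbf W_n\|\,\|X\|+(A_hc+2)\|X-X_n\|+2a_hc\,\|X\|. \tag{1}
$$

Here $a_h<A_h$ are the Lipschitz constants of $h$ inside and outside a band $(-c,c)$. The quantity $B^c_{\mathbf W_n}$ counts the eigenvalues outside this band, and $\delta^c_{\mathbf W\mathbf W_n}$ is an eigenvalue gap.

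In this paper we prove, under the same hypotheses, that the error is at most $A_h\|\mathbf W-\mathbf W_n\|\|X\|+\|X-X_n\|$ (Thm. 1). This implies (1) term by term. The idea is to feed each eigenfunction of the graphon to the graph filter. On such an input, the two filters differ by at most $A_h$ times the difference of the two shift operators. The squares of the latter differences add up to $\|\mathbf W-\mathbf W_n\|^2$, and Cauchy–Schwarz finishes the proof. The complete argument is Appendix A.

There are two further consequences. First, an induction over layers gives the corresponding bound for GNNs (Thm. 2). It implies the GNN bound [1, Thm. 2] for exactly those widths and depths for which that bound holds in general, and corrects it for the others (Prop. 1). Second, the argument applies to stochastic graphs, even though $\|\mathbf W-\mathbf W_n\|$ need not tend to zero there (Prop. 3).

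### A. Related Work

The proof of (1) in [1] develops an argument from [2]. It writes $h$ as a sum of two filters, pairs the eigenvalues of the graph with those of the graphon, and estimates four error terms. It imports Weyl's inequality to compare eigenvalues and a Davis–Kahan theorem to compare eigenfunctions. Our proof of Thm. 1 needs neither the splitting, nor the pairing, nor either theorem.

The closest earlier argument is the transferability inequality of Levie et al. [3]. They bound the filter error on one Fourier mode by the Lipschitz constant times the Laplacian error on that mode. Our inequality (10) is this idea in the graphon setting. They sum over the finitely many modes of a bandlimited signal, and their worst-case constant grows with the dimension of the band. For graphons, Parseval's identity evaluates the sum of squares over *all* modes, so no band limit is needed.

Also closely related is the classical fact that a Lipschitz function of a self-adjoint operator is Lipschitz in the Hilbert–Schmidt norm, with the same constant. See Birman and Solomyak [4], Kittaneh [5] and, for matrices, Wihler [6]. Koke [7] applies it to the stability of GNNs on finite graphs. Maskey, Levie and Kutyniok [8, Thm. 5.4] obtain Schatten-norm bounds for graphon filters from the deeper theorem of [9]. Our Thm. 1 can also be deduced from [5], and we do not claim a new operator inequality. Appendix A reduces the mechanism behind the Hilbert–Schmidt estimate to a direct computation on one signal, and invokes none of these results. We are not aware of an earlier derivation of (1) along these lines.

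Finally, Keriven, Bietti and Vaiter [10] and Velasco et al. [11] prove bounds with no non-transferable energy whose constants are sums of filter coefficients, such as $\sum_k k|h_k|$. These do not yield (1), because such sums are not controlled by $A_h$. For example, the Chebyshev polynomial of degree $k$ has Lipschitz constant $k^2$ on $[-1,1]$ and leading coefficient $2^{k-1}$. Our induction over layers is the usual one, with the maximum over features used in [11].

**Notation.** Functions are real-valued. We write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$ or $[0,1]^2$, as in [1], and $\langle\cdot,\cdot\rangle$ for the inner product.

## II. Preliminary Definitions

### A. Graphons and Graphon Signals

A *graphon* is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$, and a *graphon signal* is an element of $L^2([0,1])$. The shift operator of $\mathbf W$ is

$$
(T_{\mathbf W}X)(v)=\int_0^1\mathbf W(u,v)X(u)\,du .
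$$

It is compact and self-adjoint, with norm at most one. By the spectral theorem, $L^2([0,1])$ has an orthonormal basis $\{\varphi_i\}$ such that $T_{\mathbf W}\varphi_i=\lambda_i\varphi_i$ and $\lambda_i\in[-1,1]$. This basis includes a basis of the null space, and its ordering is irrelevant.

### B. Graphs Sampled from Graphons

Consider an $n$-node graph with symmetric adjacency matrix $\mathbf S_n\in[0,1]^{n\times n}$ and a graph signal $\mathbf x_n\in\mathbb R^n$. Fix a measurable partition $I_1,\dots,I_n$ of $[0,1]$. The *induced graphon* $\mathbf W_n$ equals $[\mathbf S_n]_{ij}$ on $I_i\times I_j$. The *induced signal* $X_n$ equals $[\mathbf x_n]_i$ on $I_i$. We abbreviate $T=T_{\mathbf W}$ and $T_n=T_{\mathbf W_n}$.

Thms. 1 and 2 hold for every graph and every partition. As examples we use two models from [1]. In both, the signal is $[\mathbf x_n]_i=X(u_i)$, and we take the regular partition $I_i=[(i-1)/n,i/n)$.

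**Definition 1 (Template graph).** The node labels are $u_i=(i-1)/n$, and $[\mathbf S_n]_{ij}=\mathbf W(u_i,u_j)$.

**Definition 2 (Stochastic graph).** The node labels $u_1\le\dots\le u_n$ are $n$ independent uniform points of $[0,1]$, listed in increasing order. Given the labels, the entries $[\mathbf S_n]_{ij}=[\mathbf S_n]_{ji}$, $i\le j$, are independent Bernoulli variables with means $\mathbf W(u_i,u_j)$.

## III. Transferability of Graph Filters

Sec. III-A defines the two filter outputs to be compared. Sec. III-B states the main theorem.

### A. Graphon Filters

The graphon filter with bounded frequency response $h:[-1,1]\to\mathbb R$ is the operator

$$
h(T)X=\sum_i h(\lambda_i)\langle X,\varphi_i\rangle\varphi_i . \tag{2}
$$

For a polynomial $h(\lambda)=\sum_kh_k\lambda^k$, this is the graphon convolution $\sum_kh_kT^kX$. As in [1], we compare $Y=h(T)X$ with $Y_n=h(T_n)X_n$. On the regular partition, $T_n$ acts on step functions as the matrix $\mathbf S_n/n$. In that case $Y_n$ is the signal induced by the graph filter output $h(\mathbf S_n/n)\mathbf x_n$.

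### B. Graph Filter Transferability

We first recall the two spectral quantities in (1) and the hypothesis on the filter. Fix $0<c\le1$.

**Definition 3 (Band cardinality and eigenvalue margin [1]).** The number of eigenvalues of $T_{\mathbf W}$ of modulus at least $c$, counted with multiplicity, is denoted $B^c_{\mathbf W}$. With eigenvalues indexed by sign and decreasing modulus, $\delta^c_{\mathbf W\mathbf W_n}$ is the infimum of $|\lambda_i(T_n)-\lambda_j(T)|$ over all $i\ne j$ with $|\lambda_i(T_n)|\ge c$.

To prove (1), we need only that these quantities are nonnegative. If the margin is zero, (1) is read as vacuous.

**AS1.** The response $h$ is continuous and satisfies $|h|<1$ on $[-1,1]$. It has Lipschitz constant $A_h$ on $[-1,-c]\cup[c,1]$ and Lipschitz constant $a_h<A_h$ on $(-c,c)$.

Continuity is automatic in [1], where $h$ is a polynomial. Cutting the segment between two points at $\pm c$ shows that AS1 implies

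$$
|h(\lambda)|\le1,\qquad |h(\mu)-h(\lambda)|\le A_h|\mu-\lambda|\qquad\text{for all }\lambda,\mu\in[-1,1]. \tag{3}
$$

Our upper bounds use AS1 only through (3).

**Theorem 1 (Filter transferability to an arbitrary graph).** *Let $\mathbf W,\mathbf W_n$ be any two graphons, let $X,X_n$ be any two graphon signals, and let $h$ satisfy AS1. Then $Y=h(T)X$ and $Y_n=h(T_n)X_n$ satisfy*

$$
\|Y_n-Y\|\le A_h\|\mathbf W-\mathbf W_n\|\,\|X\|+\|X-X_n\| . \tag{4}
$$

*In particular, (1) holds.*

*Proof.* See Appendix A.

The first term of (4) is the cost of sampling the graphon, and the second is the cost of sampling the signal. Neither depends on the spectrum or on the threshold $c$. The bound therefore remains informative when eigenvalues are repeated or nearly repeated, which is when the margin in (1) degenerates.

## IV. Transferability of Graph Neural Networks

Sec. IV-A recalls graphon neural networks. Sec. IV-B extends Thm. 1 to them, compares the result with [1], and specializes it to template and stochastic graphs. Sec. IV-C interprets the bounds.

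### A. Graphon Neural Networks

A graphon neural network (WNN) with $L$ layers and widths $F_0,\dots,F_L$ computes the features

$$
X^f_\ell=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h^{fg}_\ell(T)X^g_{\ell-1}\Big),\qquad 1\le f\le F_\ell,\quad 1\le\ell\le L, \tag{5}
$$

where $\sigma$ acts pointwise. As in [1], we take $F_0=F_L=1$ and $F_\ell=F$ for $0<\ell<L$. The input is $X^1_0=X$ and the output is $Y=X^1_L$. Replacing $T$ and $X$ by $T_n$ and $X_n$ gives the features $X^f_{n,\ell}$ and the output $Y_n$ of the network induced by the GNN. A single filter is the case in which $L=1$ and $\sigma$ is the identity.

### B. Graph Neural Network Transferability

The hypothesis on the nonlinearity is that of [1].

**AS2.** The function $\sigma$ is $1$-Lipschitz and vanishes at zero.

**Theorem 2 (WNN transferability to an arbitrary graph).** *Suppose that every filter in (5) satisfies AS1 and that $\sigma$ satisfies AS2. For any graphons $\mathbf W,\mathbf W_n$ and signals $X,X_n$,*

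$$
\|Y_n-Y\|\le LF^{L-1}A_h\|\mathbf W-\mathbf W_n\|\,\|X\|+F^{L-1}\|X-X_n\| . \tag{6}
$$

*Proof.* See Appendix B.

For comparison, the bound stated in [1, Thm. 2] is

$$
\begin{aligned}
\|Y_n-Y\|\le{}& LF^{L-1}\Big(A_h+\frac{\pi B^c_{\mathbf W_n}}{\delta^c_{\mathbf W\mathbf W_n}}\Big)\|\mathbf W-\mathbf W_n\|\,\|X\|\\
&+(A_hc+2)\|X-X_n\|+2LF^{L-1}a_hc\,\|X\| .
\end{aligned}\tag{7}
$$

Our bound reduces the first term and removes the third, but its signal term has the factor $F^{L-1}$. This factor is necessary, because each hidden layer can multiply an input error by almost $F$. Consequently (7) is false for some architectures, and the next result identifies them.

**Proposition 1 (Range of validity of (7)).** *Fix $L$, $F$, $A_h>0$ and $c$. Inequality (7) holds for all $a_h\in[0,A_h)$, all networks satisfying AS1–AS2, and all graphons, graphs and signals if and only if $F^{L-1}\le A_hc+2$. For any $F$ and $L$, it holds whenever $\|X-X_n\|\le2La_hc\|X\|$. The coefficient of $\|X-X_n\|$ in (6) cannot be decreased.*

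*Proof.* See Appendix B.

To turn (6) into rates in $n$, we add the smoothness hypotheses of [1].

**AS3.** The signal $X$ is $A_x$-Lipschitz, and $|\mathbf W(u,v)-\mathbf W(u',v')|\le A_w(|u-u'|+|v-v'|)$ for all $u,v,u',v'$.

**Proposition 2 (Transferability to a template graph).** *Under AS1–AS3, the output on the template graph satisfies*

$$
\|Y_n-Y\|\le \frac{F^{L-1}\big(2LA_hA_w\|X\|+A_x\big)}{n}.
$$

*Proof.* See Appendix C.

For a single filter, this implies [1, Prop. 1].

Stochastic graphs need one more step. As noted in [11], their induced graphons need not converge in $L^2$. For instance, if $\mathbf W\equiv1/2$, then $\|\mathbf W-\mathbf W_n\|=1/2$ for every $n$, so neither (1) nor (4) gives convergence. However, the proof of Thm. 1 tests $T_n-T$ only on deterministic signals, and on such signals the edge noise averages out.

**Proposition 3 (Transferability to a stochastic graph).** *Under AS1–AS3, for $n\ge2$ and any $0<\tau\le1$, the output on the stochastic graph satisfies*

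$$
\mathbb E\|Y_n-Y\|\le LF^{L-1}A_h\Bigg[\Big(2A_w+\frac12\Big)\sqrt{\frac{B^\tau_{\mathbf W}+1}{n}}+2\tau\Bigg]\|X\|+\frac{F^{L-1}A_x}{\sqrt n}. \tag{8}
$$

*For $\tau=n^{-1/4}$, the expression in square brackets is at most $3(A_w+1)n^{-1/4}$.*

*Proof.* See Appendix C.

Thus the expected error tends to zero. If $a_h>0$, the choice $\tau=a_hc/A_h$ instead gives $O(n^{-1/2})+2LF^{L-1}a_hc\|X\|$, an analogue in expectation of [1, Prop. 5]. For two graphs sampled from the same graphon, the triangle inequality bounds the distance between their outputs by the sum of the two corresponding bounds.

### C. Discussion

**Why no eigenvalue margin is needed.** A small perturbation can mix two eigenfunctions whose eigenvalues are close. This is why a comparison of eigenfunctions requires a gap. A Lipschitz filter, however, amplifies these two eigenfunctions almost equally, so the mixing has little effect on its output. This compensation is pointed out in [3]. Inequality (9) below retains it, whereas separate estimates for eigenvalues and eigenfunctions lose it.

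**Non-transferable energy and discriminability.** By Thm. 1, the term $2a_hc\|X\|$ in (1) can be deleted without any new hypothesis. The tradeoff between transferability and discriminability described in [1] persists through $A_h$. To see this, take $\mathbf W\equiv1$, $\mathbf W_n\equiv1-t$ and $X=X_n\equiv1$, with $t>0$ small. If $h$ has slope $A_h$ on $[1-t,1]$, both sides of (4) equal $A_ht$.

## V. Conclusions

We proved the filter transferability theorem of [1], with a smaller bound, by applying the graph filter to the eigenfunctions of the graphon. The only spectral theory required is the eigenbasis used to define a filter. An induction then gave the GNN bound, with the optimal coefficient for the input error.

Our treatment of stochastic graphs is an application of the method and has two limitations. It bounds the expected error and does not rederive the high-probability estimates of [1, Props. 2–6]. Also, we make no claim that the rate $n^{-1/4}$ is optimal.

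## Appendix A: Proof of Thm. 1

Set $D=h(T_n)-h(T)$ and $E=T_n-T$. In an orthonormal eigenbasis of $T_n$, with eigenvalues $\mu_j$, the operators $h(T_n)-h(\lambda)I$ and $T_n-\lambda I$ are diagonal, with entries $h(\mu_j)-h(\lambda)$ and $\mu_j-\lambda$. By (3), for every signal $Z$ and every $\lambda\in[-1,1]$,

$$
\|h(T_n)Z-h(\lambda)Z\|\le A_h\|T_nZ-\lambda Z\| . \tag{9}
$$

Take $(\lambda,Z)=(\lambda_i,\varphi_i)$, an eigenpair of $T$. Then (9) reads

$$
\|D\varphi_i\|\le A_h\|E\varphi_i\| . \tag{10}
$$

The number $(E\varphi_i)(v)$ is the $i$th coefficient of $(\mathbf W_n-\mathbf W)(\cdot,v)$ in the basis $\{\varphi_i\}$. Parseval's identity, integrated over $v$, therefore gives

$$
\sum_i\|E\varphi_i\|^2=\|\mathbf W-\mathbf W_n\|^2 . \tag{11}
$$

Expand $X$ in the basis $\{\varphi_i\}$ and apply the bounded operator $D$. By (10), Cauchy–Schwarz and (11),

$$
\|DX\|\le A_h\sum_i|\langle X,\varphi_i\rangle|\,\|E\varphi_i\|\le A_h\|X\|\,\|\mathbf W-\mathbf W_n\| .
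$$

Finally, $Y_n-Y=DX+h(T_n)(X_n-X)$, and the last term has norm at most $\|X_n-X\|$ because $|h|\le1$. This proves (4). The right side of (1) is the right side of (4) plus nonnegative terms. ∎

## Appendix B: Proof of Thm. 2 and Prop. 1

*Proof of Thm. 2.* Let

$$
\kappa=A_h\|\mathbf W-\mathbf W_n\|,\qquad m_\ell=\max_f\|X^f_\ell\|,\qquad e_\ell=\max_f\|X^f_{n,\ell}-X^f_\ell\| .
$$

By AS2, applying $\sigma$ increases neither norms nor distances. Using $|h|\le1$ and Thm. 1 on each of the $F_{\ell-1}$ summands in (5), we obtain

$$
m_\ell\le F_{\ell-1}m_{\ell-1},\qquad e_\ell\le F_{\ell-1}(\kappa m_{\ell-1}+e_{\ell-1}). \tag{12}
$$

Write $P_\ell=F_0\cdots F_{\ell-1}$. By induction, $m_\ell\le P_\ell m_0$ and $e_\ell\le P_\ell(\ell\kappa m_0+e_0)$. Since $P_L=F^{L-1}$, the case $\ell=L$ is (6). ∎

*Proof of Prop. 1.* The first term of (6) is at most the first term of (7). The second term of (6) is at most the second term of (7) if $F^{L-1}\le A_hc+2$. It is at most the third term of (7) if $\|X-X_n\|\le2La_hc\|X\|$. This proves both sufficient conditions.

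For the remaining claims, take $\mathbf W\equiv1$, $X(u)=u$ and the template graph. Then $\mathbf W_n=\mathbf W$ and $B^c_{\mathbf W_n}=\delta^c_{\mathbf W\mathbf W_n}=1$, while $\|X-X_n\|>0$. Let $\sigma$ be the ReLU, and let every filter have the constant response $\theta\in(0,1)$. Then AS1 holds for every $a_h\in[0,A_h)$. All features are nonnegative, so $Y=\theta^LF^{L-1}X$ and $Y_n=\theta^LF^{L-1}X_n$. Hence

$$
\|Y_n-Y\|=\theta^LF^{L-1}\|X-X_n\| .
$$

Letting $\theta\to1$ shows that the coefficient in (6) is optimal. If $F^{L-1}>A_hc+2$, choose $\theta$ with $\theta^LF^{L-1}>A_hc+2$. Then (7) fails for $a_h=0$ and for all sufficiently small $a_h>0$. ∎

## Appendix C: Proof of Props. 2 and 3

Let $d(u)=|u-u_i|$ for $u\in I_i$. Let $\overline{\mathbf W}_n$ be the graphon equal to $\mathbf W(u_i,u_j)$ on $I_i\times I_j$. By AS3, $|\mathbf W-\overline{\mathbf W}_n|(u,v)\le A_w(d(u)+d(v))$ and $|X-X_n|\le A_xd$. Therefore

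$$
\|\mathbf W-\overline{\mathbf W}_n\|\le2A_w\|d\|,\qquad\|X-X_n\|\le A_x\|d\| . \tag{13}
$$

*Proof of Prop. 2.* For the template graph, $\mathbf W_n=\overline{\mathbf W}_n$ and $d\le1/n$. Substitute (13) into (6). ∎

*Proof of Prop. 3.* We keep the notation $D$ and $E$ of Appendix A, and first bound $E$ on a deterministic signal $Z$.

The label $u_i$ has the $\mathrm{Beta}(i,n+1-i)$ distribution. Its mean $i/(n+1)$ lies in $I_i$, and its variance is at most $1/(4n)$. Hence $\mathbb E\,d(u)^2\le1/(4n)+1/n^2\le1/n$ for $n\ge2$, and so $\mathbb E\|d\|\le n^{-1/2}$.

Next, let $\xi_{ij}=[\mathbf S_n]_{ij}-\mathbf W(u_i,u_j)$ and $z_j=\int_{I_j}Z$. On $I_i$, the function $(T_n-T_{\overline{\mathbf W}_n})Z$ equals $\sum_j\xi_{ij}z_j$. Given the labels, the variables $\xi_{i1},\dots,\xi_{in}$ are independent and centered, with variances at most $1/4$. Thus

$$
\mathbb E\|(T_n-T_{\overline{\mathbf W}_n})Z\|^2\le\frac14\sum_jz_j^2\le\frac{\|Z\|^2}{4n}.
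$$

By Cauchy–Schwarz, $\|(T_{\overline{\mathbf W}_n}-T)Z\|\le\|\mathbf W-\overline{\mathbf W}_n\|\|Z\|$. Combining these estimates with (13) gives

$$
\mathbb E\|EZ\|\le\eta\|Z\|,\qquad\text{where }\eta=\frac{2A_w+1/2}{\sqrt n}. \tag{14}
$$

We now pass from $E$ to $D$. Write

$$
Z=Z_0+\sum_{|\lambda_i|\ge\tau}\langle Z,\varphi_i\rangle\varphi_i .
$$

The $B^\tau_{\mathbf W}+1$ summands are deterministic and orthogonal, and $\|TZ_0\|\le\tau\|Z\|$. Inequality (9) holds for any graphon, so we may apply it with $\lambda=0$ to both $T_n$ and $T$. This gives

$$
\|DZ_0\|\le A_h\big(\|T_nZ_0\|+\|TZ_0\|\big)\le A_h\|EZ_0\|+2A_h\tau\|Z\| .
$$

Apply (10) to the other summands and take expectations using (14). By Cauchy–Schwarz,

$$
\mathbb E\|DZ\|\le A_h\eta\Big(\|Z_0\|+\sum_{|\lambda_i|\ge\tau}|\langle Z,\varphi_i\rangle|\Big)+2A_h\tau\|Z\|\le\kappa\|Z\|,
$$

where now $\kappa=A_h\big(\eta\sqrt{B^\tau_{\mathbf W}+1}+2\tau\big)$. Since $|h|\le1$, every random signal $Z_n$ then satisfies

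$$
\mathbb E\|h(T_n)Z_n-h(T)Z\|\le\kappa\|Z\|+\mathbb E\|Z_n-Z\| .
$$

The graphon features $X^f_\ell$ are deterministic. Hence (12) holds with this $\kappa$ and with $e_\ell=\max_f\mathbb E\|X^f_{n,\ell}-X^f_\ell\|$. By (13), $e_0\le A_x/\sqrt n$. Solving the recursion as in Appendix B gives (8).

Finally, the computation in (11), applied to $T$, gives $\sum_i\lambda_i^2=\|\mathbf W\|^2\le1$. Therefore $B^\tau_{\mathbf W}+1\le2/\tau^2$. For $\tau=n^{-1/4}$, the expression in square brackets in (8) is at most

$$
\big(\sqrt2\,(2A_w+\tfrac12)+2\big)n^{-1/4}\le3(A_w+1)n^{-1/4}. \qquad ∎
$$
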